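\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\bt}{\bar\theta}
\newcommand{\PP}{\mathbb P}

\title{A Sharper Lower Bound for Mixed-membership Estimation under Severe Degree Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network on $n$ nodes from the degree-corrected mixed membership model, with a fixed $K\times K$ connectivity matrix $P$, degree parameters $\theta_i$ of mean $\bt$, and edge probabilities at most $1/2$. Write $d=n\bt^2$. Jin and Ke (2017) gave a minimax lower bound of order $d^{-1/2}$ for the degree-weighted $\ell^1$-error of membership estimation. They announced that it remains the optimal rate, up to logarithms, under severe degree heterogeneity.

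We determine how far this bound can be raised on their parameter space. Let $d\ge\log^7(n)$ and take the worst degree sequence with $\theta_{\max}\le\kappa\bt$. The answer depends on whether the form $x'Py$ is constant on some segment of the simplex. If it is not, as for every positive definite $P$, the minimax rate is
\[
\min\{\sqrt{\kappa/d},\ d^{-1/4}\}.
\]
If it is, and the space allows two clusters of mixed nodes with a small enough separation constant, the rate is
\[
\min\{\sqrt{\kappa/d},\ 1\}.
\]
In the second case, consistency uniformly over degree sequences is possible exactly when $d\gg n^{1/3}$. Both rates are sharp up to constants.

For each individual degree sequence, we prove a lower bound in which $n\bt$ is replaced by the smallest volume that can accommodate the pure nodes. This already gains a power of $n$ for suitable log-normal degrees. The matching upper bounds use the degree parameters, as the minimax problem of Jin and Ke permits, and rely on an exhaustive search.
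\end{abstract}

\section{Introduction}

Let $A\in\{0,1\}^{n,n}$ be the adjacency matrix of an undirected network without self-edges. The network has $K$ overlapping communities. The membership of node $i$ is a point $\pi_i$ of the probability simplex $\Delta\subset\mathbb R^K$, whose vertices are $e_1,\ldots,e_K$. A node is pure if $\pi_i$ is a vertex, and mixed otherwise. We wish to estimate $\Pi=[\pi_1,\ldots,\pi_n]'$.

Jin and Ke \cite{JK} introduced a loss that weights each node by the square root of its degree parameter, so that the optimal rate would depend on the degrees only through their average. They gave a lower bound of this form for a broad class of degree sequences. Mixed-SCORE \cite{JKL} attains it up to a logarithm when all degrees have the same order, and they announced that the rate persists when the degrees do not.

We show that on their parameter space the rate does not persist, and we find what replaces it. The space requires the pure nodes of each community to hold a fixed share of the nodes and a fixed share of the squared degrees. These two shares can be supplied by opposite ends of the degree sequence. The pure nodes may then hold a vanishing share of the degrees themselves, and it is this share that governs the error.

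\subsection{Model}

In the degree-corrected mixed membership (DCMM) model \cite{JKL}, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
\[
\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j .
\]
Here $\theta_i>0$, and $P$ is symmetric, nonnegative and non-singular, with unit diagonal. Throughout, $K\ge2$ and $P$ are fixed, and $\bar p\ge1$ is the largest entry of $P$. For $i\ne j$ and a node set $S$, write
\[
W_{ij}=A_{ij}-\Omega_{ij},\qquad \bt=\frac1n\sum_{i=1}^n\theta_i,\qquad d=n\bt^2,\qquad \vol(S)=\sum_{i\in S}\theta_i .
\]
The quantity $d$ is the order of the average degree. The following property of $P$ decides which of two rates applies.

\begin{definition}
We call $P$ \emph{flat} if there are distinct $x,y\in\Delta$ with $x'Px=x'Py=y'Py$.
\end{definition}

The form is then constant on the segment $[x,y]$. Nodes with memberships on this segment cannot be told apart by the edges among them.

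{\bf Examples}. Flatness gives $(x-y)'P(x-y)=0$. So $P$ is not flat if it is positive definite or if $K=2$. For $K\ge3$, every $P$ with one off-diagonal entry below $1$ and another above $1$ is flat (Lemma~\ref{lem:geom}), so the flat matrices contain an open set. A matrix with all off-diagonal entries below $1$ can also be flat. Take $K=4$, $P_{12}=P_{34}=0.2$, and the other off-diagonal entries equal to $0.7$. This matrix has equal row sums and is indefinite on $\one^\perp$, so a flat segment passes through the center of $\Delta$.

\subsection{Loss function and parameter space}

We use the weighted loss of \cite{JK}, minimized over permutation matrices $T$:
\[
\cL(\hat\Pi,\Pi)=\min_T\ \frac1n\sum_{i=1}^n(\theta_i/\bt)^{1/2}\,\|T\hat\pi_i-\pi_i\|_1 .
\]
When all $\hat\pi_i\in\Delta$, the Cauchy--Schwarz inequality gives $\cL\le2$.

Fix $c\in(0,1/K)$ and an integer $L_0\ge1$. Let $\cN_k=\{i:\pi_i=e_k\}$ and let $\cM$ be the set of mixed nodes. The class $\cG_n(\theta)$, denoted by $\widetilde\cG_n(K,c,L_0;\theta)$ in \cite{JK}, consists of all $\Pi$ satisfying three conditions.
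\begin{itemize}
\item[(G1)] $|\cN_k|\ge cn$ for every $k$.
\item[(G2)] $\sum_{i\in\cN_k}\theta_i^2\ge c\|\theta\|^2$ for every $k$.
\item[(G3)] $\cM$ splits into at most $L_0$ clusters $\cM_\ell$, with $|\cM_\ell|\ge c|\cM|\ge\log^3(n)/\bt^2$. The memberships in $\cM_\ell$ lie within $1/\log(n)$ of a center $\gamma_\ell\in\Delta$. The centers are at distance at least $c$ from each other and from the vertices.
\end{itemize}
With $\theta_{(1)}\le\cdots\le\theta_{(n)}$ the sorted degree parameters, let
\[
\cQ_n=\bigl\{\theta:\ \theta_{(\lceil cKn\rceil)}\ge n^{-1/2}\log(n),\quad d\ge\log^4(n),\quad \bar p\,\theta_{\max}^2\le1/2\bigr\}.
\]
This is the class $\cQ_n^*(K,c)$ of \cite{JK} with two changes. Edge probabilities are at most $1/2$, and the requirement $d\ge\log^2(n)$ is slightly strengthened; (G3) already forces $d\ge\log^3(n)$. As in \cite{JK}, the minimax problem is posed for a given $(\theta,P)$:
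\[
R_n(\theta)=\inf_{\hat\Pi}\sup_{\Pi\in\cG_n(\theta)}\mathbb E\,\cL(\hat\Pi,\Pi),
\]
where estimators may be randomized. All statements are for sufficiently large $n$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on the quantities declared fixed.

\subsection{Lower bound}

For $a\in(0,1)$, define
\[
V_a(\theta)=\min\Bigl\{\vol(S):\ |S|\ge an,\ \ \sum_{i\in S}\theta_i^2\ge a\|\theta\|^2\Bigr\}.
\]
Since $\|\theta\|^2\ge d$, we have
\begin{equation}\label{V-range}
ad/\theta_{\max}\le V_a(\theta)\le n\bt .
\end{equation}

\begin{thm}[Lower bound for a given degree sequence]\label{thm:LB}
Fix $(K,P,c,L_0)$ and $a\in(Kc,1)$. There is a constant $C_0>0$ such that, for every $\theta\in\cQ_n$,
\[
\inf_{\hat\Pi}\sup_{\Pi\in\cG_n(\theta)}\PP\Bigl(\cL(\hat\Pi,\Pi)\ge\frac{C_0}{\sqrt{\bt\,V_a(\theta)}}\Bigr)\ge1-e^{-C_0n}.
\]
\end{thm}

Replacing $V_a(\theta)$ by $n\bt$ recovers the bound $d^{-1/2}$ of \cite{JK}. To measure the largest possible gain, define
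\[
R_n^*(d,\kappa)=\sup\bigl\{R_n(\theta):\ \theta\in\cQ_n,\ n\bt^2=d,\ \theta_{\max}\le\kappa\bt\bigr\}
\]
in the range
\begin{equation}\label{range}
d\ge\log^7(n),\qquad 1\le\kappa\le\kappa_{\max}\equiv\sqrt{n/(2\bar pd)} .
\end{equation}
At $\kappa=\kappa_{\max}$, the constraint on $\theta_{\max}$ is the one already in $\cQ_n$.

\begin{thm}[Lower bound for the worst degree sequence]\label{thm:worst}
Fix $(K,P,c,L_0)$ and suppose \eqref{range} holds. There is a constant $C_0>0$ such that:
\begin{itemize}
\item[(a)] $R_n^*(d,\kappa)\ge C_0\min\{\sqrt{\kappa/d},\,d^{-1/4}\}$.
\item[(b)] If $P$ is flat, $L_0\ge2$ and $c\le c_P$, where $c_P>0$ depends only on $P$, then
\[
R_n^*(d,\kappa)\ge C_0\min\{\sqrt{\kappa/d},\,1\}.
\]
\end{itemize}
\end{thm}

{\bf Remark}. The rates have a simple origin. Place the mixed nodes at a point $\gamma$, and move them by $\pm\epsilon$ in a direction $\eta$ with $\eta'P\gamma=0$. For a typical node, the edges to pure nodes carry information of order $\epsilon^2\bt\,\vol(\cup_k\cN_k)$. The edges to mixed nodes carry only $\epsilon^4d\,(\eta'P\eta)^2$. The second quantity caps the error at $d^{-1/4}$, unless it vanishes. The perturbation itself is that of \cite{JK}. What changes is the location of the pure nodes, and that the edges between mixed nodes are charged at order $\epsilon^4$ instead of $\epsilon^2$.

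\subsection{Achievability}

\begin{thm}[Upper bound]\label{thm:UB}
Fix $(K,P,c,L_0)$. There is a randomized estimator, computed from $(A,\theta,K,c,\bar p)$, such that for every $\theta\in\cQ_n$ and $\Pi\in\cG_n(\theta)$, with probability $1-O(n^{-3})$,
\begin{equation}\label{UB-a}
\cL(\hat\Pi,\Pi)\le\frac{C}{\sqrt{\bt\,V_c(\theta)}}+\frac{C\theta_{\max}}{\bt d}.
\end{equation}
If $P$ is not flat, then with the same probability,
\begin{equation}\label{UB-b}
\cL(\hat\Pi,\Pi)\le C\min\Bigl\{\frac1{\sqrt{\bt\,V_c(\theta)}},\ d^{-1/4}\Bigr\}.
\end{equation}
\end{thm}

As $\cL\le2$, both bounds hold in expectation. By \eqref{V-range}, $\bt V_c(\theta)\ge cd/\kappa$ whenever $\theta_{\max}\le\kappa\bt$. Hence Theorem~\ref{thm:worst} cannot be improved.

\begin{cor}[Minimax rate for the worst degree sequence]\label{cor:worst}
Fix $(K,P,c,L_0)$ and suppose \eqref{range} holds. Then
\[
R_n^*(d,\kappa)\asymp
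\begin{cases}
\min\{\sqrt{\kappa/d},\ d^{-1/4}\},&\text{if $P$ is not flat},\\[2pt]
\min\{\sqrt{\kappa/d},\ 1\},&\text{if $P$ is flat, $L_0\ge2$ and $c\le c_P$}.
\end{cases}
\]
\end{cor}

At $\kappa=\kappa_{\max}$ we have $\sqrt{\kappa/d}\asymp(n/d^3)^{1/4}$. So when $P$ is not flat and $d\le\sqrt n$, the bound of \cite{JK} can be raised to its own square root, and no further. In the flat case, the worst-case risk tends to zero if and only if $d/n^{1/3}\to\infty$.

For a single degree sequence, the lower and upper bounds involve $V_a$ and $V_c$, respectively. They give the following.

\begin{cor}[Minimax rate for a given degree sequence]\label{cor:given}
Suppose $P$ is not flat, and take a sequence of vectors $\theta\in\cQ_n$.
\begin{itemize}
\item[(a)] If $V_a(\theta)=O(V_c(\theta))$ for some $a\in(Kc,1)$, then $R_n(\theta)\asymp(\bt V_c(\theta))^{-1/2}$.
\item[(b)] Suppose $\theta_{\min}\ge n^{-1/2}\log(n)$. Then $R_n(\theta)\asymp d^{-1/2}$ for every fixed $c\in(0,1/K)$ if and only if $V_a(\theta)\asymp n\bt$ for every fixed $a\in(0,1)$.
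\end{itemize}
\end{cor}

For the ``only if'' part of (b), apply Theorem~\ref{thm:LB} with any $c<a/K$. The criterion holds when every fixed quantile of $\theta$ has the order of $\bt$, as for the quantiles of a Pareto law with finite mean. The rate $d^{-1/2}$ is then exact, with no logarithm. It can fail for log-normal degrees.

{\bf An example}. Let $\Phi$ be the standard normal distribution function, and fix $0<\sqrt{2\beta}<\alpha<1/2$. Put
\[
\theta_i=n^{-\alpha}e^{\sigma z_i},\qquad z_i=\Phi^{-1}\bigl(i/(n+1)\bigr),\qquad\sigma^2=\beta\log(n).
\]
Then $\theta_{\max}\to0$ and each fixed quantile is $n^{-\alpha+o(1)}$, so $\theta\in\cQ_n$. Comparing a monotone sum with an integral gives, for $p=1,2$ and $x\le z_n$,
\[
\sum_{i:\,z_i\ge x}e^{p\sigma z_i}=(n+1)e^{p^2\sigma^2/2}\bigl[\Phi(z_n-p\sigma)-\Phi(x-p\sigma)\bigr]+o(n).
\]
Since $z_n-2\sigma\to\infty$, we get $\bt\sim n^{\beta/2-\alpha}$. The nodes with $z_i\ge2\sigma-C$ hold a fraction $\Phi(C)+o(1)$ of $\|\theta\|^2$, but their volume is at most $n^{1-\alpha+o(1)}$. The $\lceil an\rceil$ nodes of smallest degree have volume $n^{1-\alpha+o(1)}$. Hence $V_a(\theta)=n^{1-\alpha+o(1)}$ for every $a$. If $P$ is not flat,
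\[
R_n(\theta)=n^{\beta/4+o(1)}\,d^{-1/2}.
\]

The closest later work is by Ke and Wang \cite{KW}. They obtain the optimal rate, up to a logarithm, for general degree sequences and for both the weighted and unweighted losses. They assume that $\Pi'\Theta D^{-1}\Theta\Pi$ is well conditioned, where $\Theta=\mathrm{diag}(\theta)$ and $D$ holds regularized expected degrees. This asks for balance on the scale of volumes and does not follow from (G1)--(G3), so there is no conflict with our results. Theorem~\ref{thm:worst} shows that some additional assumption is needed for the rate $d^{-1/2}$. In community detection, Gao et al.\ \cite{Gao} likewise normalize the volume of each community.

Other lower bounds concern the estimation of $P$ or $\theta$ \cite{JF,NP}, or latent positions in the two-to-infinity norm \cite{YL}. To our knowledge, the dependence on $V_a(\theta)$ and the dichotomy in Corollary~\ref{cor:worst} are new. In our least favorable sequences, $\sqrt{\kappa/d}\asymp\sqrt{\theta_{\max}\|\theta\|_1}/\|\theta\|^2$. This is the noise-to-signal ratio of the raw adjacency matrix, familiar from the analysis of SCORE \cite{SCORE}. Here it appears in a lower bound for all methods.

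The upper bound borrows three ideas: minimum contrast estimation over a net \cite{Birge}, splitting the nodes to obtain independent blocks of edges \cite{AGHK}, and identifying the vertices by a determinant criterion \cite{HFS}. The exponent $1/4$ has the same cause as in mixtures with merging components \cite{Chen}.

{\bf Remark}. The role of Theorem~\ref{thm:UB} is to certify the lower bounds. We do not show that its rates are attainable in polynomial time or without knowing $\theta$. The lower bounds apply in those settings as well.

\section{Proof of Theorems \ref{thm:LB} and \ref{thm:worst}}

Both proofs use one family of hypotheses. Fix $c_1>0$, $\epsilon_0>0$, $\gamma\in\Delta$ and a unit vector $\eta$ such that
\begin{equation}\label{direction}
\gamma\pm\epsilon_0\eta\in\Delta,\qquad\eta'P\gamma=0 .
\end{equation}
Let $\cN$ and $\cT$ be disjoint node sets with $m=|\cT|\ge c_1n$. Let $\Pi^0$ satisfy $\pi_i^0=\gamma$ for $i\in\cT$, and $\eta'P\pi_j^0=0$ for all $j\notin\cN$. Take $\delta>0$ with $\delta\theta_i^{-1/2}\le\epsilon_0$ on $\cT$. For $\omega\in\{\pm1\}^{\cT}$, define $\Pi^\omega$ by
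\[
\pi_i^\omega=\gamma+\omega_i\delta\theta_i^{-1/2}\eta\quad(i\in\cT),\qquad\pi_i^\omega=\pi_i^0\quad(i\notin\cT).
\]

\begin{lem}\label{lem:cube}
There is a constant $c_0>0$ with the following property. If $\theta\in\cQ_n$ and
\begin{equation}\label{budget}
\delta^2\bigl[\vol(\cN)+|\eta'P\eta|\sqrt n\,\bigr]\le c_0,
\end{equation}
then every estimator satisfies
\[
\max_\omega\PP_\omega\Bigl(\cL(\hat\Pi,\Pi^\omega)\ge\frac{c_1\delta}{4\sqrt{\bt}}\Bigr)\ge1-\sqrt{K!}\,e^{-m/32}.
\]
\end{lem}

\begin{proof}
Put $\chi_{ij}=(\Omega^\omega_{ij}-\Omega^0_{ij})^2/\Omega^0_{ij}$, with $0/0=0$. Only two kinds of pairs have $\chi_{ij}\ne0$.

First, let $i\in\cT$ and $j\in\cN$. Since $P$ is nonnegative, \eqref{direction} gives $\epsilon_0|\eta'P\pi_j^0|\le\gamma'P\pi_j^0\le\bar p$. Hence
\[
\chi_{ij}=\delta^2\theta_j\frac{(\eta'P\pi_j^0)^2}{\gamma'P\pi_j^0}\le\bar p\,\epsilon_0^{-2}\delta^2\theta_j .
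\]
Second, let $i,j\in\cT$. Then $\Omega^\omega_{ij}-\Omega^0_{ij}=\omega_i\omega_j\delta^2\sqrt{\theta_i\theta_j}\,\eta'P\eta$, and $\gamma'P\gamma\ge\|\gamma\|^2\ge1/K$. Hence $\chi_{ij}\le K\delta^4(\eta'P\eta)^2$.

Let $Y_\omega=d\PP_\omega/d\PP_0$. Since $\Omega^0_{ij}\le1/2$, a small enough $c_0$ yields
\[
\mathbb E_0Y_\omega^2=\prod_{i<j}\Bigl(1+\frac{\chi_{ij}}{1-\Omega^0_{ij}}\Bigr)\le e^{Cm(c_0+c_0^2)}\le e^{m/16}.
\]

For each permutation matrix $T$, let $\hat\omega^T_i\in\{\pm1\}$ be the sign of $\eta'(T\hat\pi_i-\gamma)$. If $\hat\omega_i^T\ne\omega_i$, then $\|T\hat\pi_i-\pi_i^\omega\|_1\ge\delta\theta_i^{-1/2}$. Let $E_\omega$ be the event that some $\hat\omega^T$ is within Hamming distance $m/4$ of $\omega$. Outside $E_\omega$, the loss is at least $m\delta/(4n\sqrt{\bt})$. By Hoeffding's inequality, $2^{-m}\sum_\omega1\{E_\omega\}\le K!\,e^{-m/8}$ for every outcome. The Cauchy--Schwarz inequality now gives
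\[
2^{-m}\sum_\omega\PP_\omega(E_\omega)\le\bigl(e^{m/16}\,K!\,e^{-m/8}\bigr)^{1/2}.\qedhere
\]
\end{proof}

For every $P$, we can satisfy \eqref{direction} with $\gamma=\one/K$, $\epsilon_0=1/K$, and $\eta$ orthogonal to $\one$ and $P\one$. When $K=2$, these two vectors are parallel, so $\eta$ still exists. We call this the \emph{central choice}; it is the one made in \cite{JK}. Note that $\|\one/K-e_k\|\ge1/\sqrt2>c$.

Below, $c_2$ is a sufficiently small constant and $\cN=\cup_k\cN_k$. We always have $|\cM|\ge c_1n$, so the inequality $c|\cM|\ge\log^3(n)/\bt^2$ in (G3) follows from $d\ge\log^4(n)$.

\subsection{The case of a given degree sequence}

Let $S$ attain $V_a(\theta)$, and fix an integer $q$ with $aq/(Kq+1)>c$. Sort $S$ by decreasing $\theta_i$ and deal it cyclically into $Kq+1$ piles. Any two piles differ in size by at most $1$, and in their sums of $\theta_i^2$ by at most $\theta_{\max}^2\le1$. Let each $\cN_k$ consist of $q$ piles, leaving one pile unused. Since $\|\theta\|^2\ge d\to\infty$, (G1) and (G2) hold.

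Call node $i$ large if $\theta_i\ge n^{-1/2}\log(n)$. Fewer than $Kcn$ nodes are not large, so
\begin{equation}\label{V-large}
V_a(\theta)\ge(a-Kc)\sqrt n\,\log(n).
\end{equation}
Let $\cT$ be the set of large nodes outside $\cN$. It contains the large nodes outside $S$ and those in the unused pile. Therefore $|\cT|\ge(1-Kc)n/(Kq+1)-1$.

Take the central choice, put $\pi_i^0=\gamma$ outside $\cN$, and let $\delta^2=c_2/V_a(\theta)$. By \eqref{V-large}, $\delta\theta_i^{-1/2}\le1/\log(n)$ on $\cT$, so every $\Pi^\omega$ satisfies (G3) with one cluster. Condition \eqref{budget} follows from \eqref{V-large} and $\vol(\cN)\le V_a(\theta)$. Lemma~\ref{lem:cube} proves Theorem~\ref{thm:LB}. \qed

\subsection{The case of the worst degree sequence}

Let $\kappa_0$ be a large constant. For $\kappa\le\kappa_0$, both parts of Theorem~\ref{thm:worst} follow from Theorem~\ref{thm:LB} with all $\theta_i$ equal. Assume $\kappa>\kappa_0$, and write $\bt=\sqrt{d/n}$.

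Let $C_2=3/(1-Kc)$, and choose $C_1\ge1$ with $C_1/(KC_1+C_2^2)\ge c$. Put $h=\lceil C_1n/\kappa^2\rceil$. By \eqref{range} and $\kappa>\kappa_0$, we have $2\le h\le2C_1n/\kappa^2\le cn$. Given $t\in[n^{-1/2}\log(n),\bt]$, construct $\theta$ as follows.
\begin{itemize}
\item Each $\cN_k$ has $h$ hubs with $\theta_i=\kappa\bt$, and $\lceil cn\rceil-h$ small nodes with $\theta_i=\bt/\kappa$.
\item Of the remaining $n'=n-K\lceil cn\rceil$ nodes, a set $\cT$ of size $\lfloor n'/3\rfloor$ has $\theta_i=t$.
\item The other nodes form a set $\cB$. They share the value $t_{\cB}$ that makes the mean of $\theta$ equal to $\bt$.
\end{itemize}
Then
\begin{equation}\label{small-volume}
\vol(\cN)\le(2KC_1+1)\,n\bt/\kappa\le cn\bt .
\end{equation}
Together with $|\cB|\ge n/C_2$, this gives $\bt\le t_{\cB}\le C_2\bt\le\kappa\bt$. There are fewer than $Kcn$ small nodes, so $\theta\in\cQ_n$. Condition (G1) is clear. The hubs of each community contribute $h\kappa^2\bt^2\ge C_1d$ to $\|\theta\|^2$, while all nodes other than hubs contribute at most $C_2^2d$. The choice of $C_1$ gives (G2).

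For part (a), take $t=\bt$ and the central choice. Put $\pi_i^0=\gamma$ outside $\cN$, and let $\delta^2=c_2/(n\bt/\kappa+\sqrt n)$. Then \eqref{budget} holds by \eqref{small-volume}, and
\[
\delta^2/\bt=c_2/(d/\kappa+\sqrt d)\le1/\log^2(n).
\]
So (G3) holds with one cluster, and Lemma~\ref{lem:cube} proves (a).

For part (b), choose $(\gamma,\eta,\epsilon_0)$ so that $\gamma\pm\epsilon_0\eta$ are interior points of a flat segment. Then $\eta'P\gamma=\eta'P\eta=0$, and none of the points $\gamma$, $\gamma\pm\epsilon_0\eta$ is a vertex. Let $c_P$ be the minimum of $2\epsilon_0$ and the distances from these three points to the vertices. Since $R_n^*$ is nondecreasing in $\kappa$, we may assume $\kappa\le d$. Put $\delta^2=c_2\kappa/(n\bt)$. Then \eqref{budget} holds and $\delta^2/\bt=c_2\kappa/d$. It remains to arrange (G3).

If $\kappa\le d/\log^2(n)$, take $t=\bt$ and $\pi_i^0=\gamma$ outside $\cN$. The mixed nodes form one cluster.

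If $d/\log^2(n)<\kappa\le d$, take $t=\delta^2/\epsilon_0^2=c_2\epsilon_0^{-2}(\kappa/d)\bt$. This value is in the permitted interval, because $c_2$ is small and $d\ge\log^7(n)$. Every node of $\cT$ now has membership $\gamma\pm\epsilon_0\eta$ under $\Pi^\omega$. Divide $\cB$ evenly between the same two points; this is allowed, since $\eta'P(\gamma\pm\epsilon_0\eta)=0$. The two clusters have at least $n'/3-1$ nodes each. Flatness implies $K\ge3$, so $c<1/3$ and (G3) holds.

In both cases, Lemma~\ref{lem:cube} proves (b). \qed

\section{Proof of Theorem \ref{thm:UB}}

The difficulty is that the pure nodes may have too little volume to be seen in a fit to the whole network. We use such a fit only to find a low-dimensional space that nearly contains the columns of $\Pi$. The pure nodes are located separately, among nodes of comparable degree, and they supply the coordinates in that space.

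From (G3) we use only its consequence
\begin{equation}\label{separation}
\|\pi_i-e_k\|\ge c/2\qquad\text{for all }i\notin\cN_k .
\end{equation}

\subsection{Two lemmas}

\begin{lem}\label{lem:geom}
Suppose $P$ is not flat.
\begin{itemize}
\item[(a)] The off-diagonal entries of $P$ are all below $1$ or all above $1$.
\item[(b)] There is $b=b(P,c)>0$ such that every unit vector $\eta\perp\one$ has one of two properties: either $|\eta'P\eta|\ge b$, or there is $k$ such that $|\eta'Px|\ge b$ for all $x\in\Delta$ with $\|x-e_k\|\ge c/2$.
\end{itemize}
\end{lem}

\begin{proof}
No off-diagonal entry equals $1$, since otherwise two vertices would span a flat segment. Call $\eta\ne0$ isotropic if $\eta'\one=\eta'P\eta=0$. For such $\eta$,
\begin{equation}\label{one-sign}
P\eta\text{ does not have both a positive and a negative entry.}
\end{equation}
Otherwise $\eta'P\gamma=0$ for some $\gamma$ in the relative interior of $\Delta$, and $\gamma\pm t\eta$ span a flat segment for small $t$.

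Consider (a). Put $Q=\one\one'-P$. If (a) fails, two off-diagonal entries of $Q$ in one row have opposite signs, say $Q_{12}Q_{13}<0$. For $\eta=e_1-(1-t)e_2-te_3$,
\[
\eta'P\eta=2\bigl[(1-t)Q_{12}+tQ_{13}-t(1-t)Q_{23}\bigr].
\]
This vanishes at some $t\in(0,1)$. At that $t$, we have $(P\eta)_2=tQ_{13}/(1-t)$ and $(P\eta)_3=(1-t)Q_{12}/t$, contradicting \eqref{one-sign}.

Consider (b). We first show that $P\eta$ has at most one zero entry when $\eta$ is isotropic. Suppose $(P\eta)_1=(P\eta)_2=0$. As $P$ is non-singular, $(P\eta)_l\ne0$ for some $l\ge3$. Let
\[
\eta_{t,u}=\eta+t(e_1-e_2)+u(e_l-e_1),\qquad F(t,u)=\eta_{t,u}'P\eta_{t,u}.
\]
At the origin, $F=\partial_tF=0$ and $\partial_uF=2(P\eta)_l\ne0$. By the implicit function theorem, $\eta_{t,u}$ is isotropic along a curve $u=O(t^2)$. On this curve, the first two entries of $P\eta_{t,u}$ are $tQ_{12}+O(t^2)$ and $-tQ_{12}+O(t^2)$. This contradicts \eqref{one-sign} for small $t\ne0$.

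So for each isotropic $\eta$, there is $k$ such that $\eta'Px\ne0$ on $\Delta\setminus\{e_k\}$. The continuous function
\[
\eta\mapsto|\eta'P\eta|+\max_k\ \min_{x\in\Delta:\,\|x-e_k\|\ge c/2}|\eta'Px|
\]
is therefore positive on the unit sphere of $\one^\perp$. Compactness gives (b).
\end{proof}

For a matrix $X$ indexed by $S\times S$, write $\|X\|_\theta^2=\sum_{i,j\in S}\theta_i\theta_jX_{ij}^2$.

\begin{lem}\label{lem:LS}
Let $S$ be a set of $m$ nodes and $X^*=(\pi_i'P\pi_j)_{i,j\in S}$. There is a matrix $\hat X^S$ of rank at most $K$, computed from $(\theta,K,\bar p)$ and the edges inside $S$, such that $\|\hat X^S-X^*\|_\theta^2\le Cm$ with probability at least $1-e^{-m}$.
\end{lem}

\begin{proof}
Among the symmetric matrices of rank at most $K$ with entries in $[0,\bar p]$, take a maximal set $\mathcal X$ that is $\sqrt m$-separated in $\|\cdot\|_\theta$. Let $\hat X^S$ minimize $\ell(X)=\sum_{i\ne j}(\theta_i\theta_jX_{ij}^2-2A_{ij}X_{ij})$ over $\mathcal X$. With $D=X-X^*$,
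\[
\ell(X)-\ell(X^*)=\|D\|_\theta^2-\sum_i\theta_i^2D_{ii}^2-Z(X),\qquad Z(X)=4\sum_{i<j}W_{ij}D_{ij}.
\]
The diagonal sum is at most $\bar p^2m$. The summands of $Z(X)$ are bounded by $4\bar p$, and its variance is at most $8\bar p\|D\|_\theta^2$. By Bernstein's inequality, $\PP(|Z(X)|>x/4)\le2e^{-x/C}$ for every $x\ge\|D\|_\theta^2$.

The $m\times m$ matrices of rank at most $r$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(2m+1)r}$ \cite[Lemma 3.1]{CP}. Apply this with $r=2K$ to the matrices $(\sqrt{\theta_i\theta_j}D_{ij})$, and discretize the norm. For $M\ge1$, it follows that at most $(CM)^{Cm}$ points of $\mathcal X$ have $\|D\|_\theta\le M\sqrt m$. Take a union bound over dyadic shells. For a large constant $M$, outside an event of probability
\[
\sum_{s\ge0}2\,(C2^{s+1}M)^{Cm}e^{-4^sM^2m/C}\le e^{-m},
\]
we have $|Z(X)|\le(\|D\|_\theta^2+M^2m)/4$ for all $X\in\mathcal X$. By maximality, some $X_0\in\mathcal X$ has $\|X_0-X^*\|_\theta^2\le m$. The inequality $\ell(\hat X^S)\le\ell(X_0)$ gives the claim.
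\end{proof}

We use Lemma~\ref{lem:LS} through regression. All projections of functions on a node set $U$ are taken in the inner product $\sum_{i\in U}\theta_if(i)g(i)$, and vector-valued functions are projected coordinatewise. Let $U\subset S$. Let $\cF$ be a linear space of functions on $U$ that contains the constants and the columns of $\hat X^S$ restricted to $U$. Let $r_i\in\mathbb R^K$ be the residual after projecting $i\mapsto\pi_i$ onto $\cF$. Then $r_i'\one=0$. For each $j\in S$, the function $i\mapsto\pi_i'P\pi_j$ has residual $r_i'P\pi_j$, and its projection fits at least as well as column $j$ of $\hat X^S$. So on the event of Lemma~\ref{lem:LS},
\begin{equation}\label{residual}
\sum_{i\in U}\sum_{j\in S}\theta_i\theta_j(r_i'P\pi_j)^2\le C|S| .
\end{equation}

\subsection{The estimator}

Assign the nodes independently and uniformly to three groups $G_1,G_2,G_3$. Let $t_j=2^{-j}\theta_{\max}$, and let $J$ be the first index with $t_J\le\sqrt{c/8}\,\bt$. Then $J\le C\log(n)$ and $t_J\ge\bt/C$. The \emph{layers} of a group $G$ are the sets $\{i\in G:t_j<\theta_i\le2t_j\}$, $1\le j\le J$. Put
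\[
v_0=\frac{c\|\theta\|^2}{96\,\theta_{\max}},\qquad\text{so that}\qquad v_0\ge\frac{d}{C\theta_{\max}}\ge\frac dC .
\]

{\it Step 1: candidates.} In each group, go through all lists $\Lambda,\Lambda_1,\ldots,\Lambda_K$ of nonempty layers, with repetition allowed. Let $\cF$ be the space of functions on $\Lambda$ spanned by the constants and the restricted columns of $\hat X^{\Lambda\cup\Lambda_1},\ldots,\hat X^{\Lambda\cup\Lambda_K}$. A \emph{candidate} of the group is a set $\{i\in\Lambda:f(i)<0\}$, with $f\in\cF$, of volume at least $v_0$.

{\it Step 2: selection.} Given candidates $S_{g1},\ldots,S_{gK}$ of each group $G_g$, define two $K\times K$ matrices by
\[
\hat P_g(k,l)=\frac{\sum_{i\in S_{gk}}\sum_{j\in S_{1l}}A_{ij}}{\vol(S_{gk})\vol(S_{1l})},\qquad g=2,3 .
\]
Select the $3K$ candidates that maximize $\min\{|\det\hat P_2|,|\det\hat P_3|\}$.

{\it Step 3: regression.} For $G=G_1$ or $G_3$, take $g=2$; for $G=G_2$, take $g=3$. On $U=\{i\in G:\theta_i\ge1/(n\bt)\}$, define $y_i\in\mathbb R^K$ by
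\[
y_i(k)=\frac{\sum_{j\in S_{gk}}A_{ij}}{\theta_i\vol(S_{gk})} .
\]
Let $\tilde y$ be the projection of $y$ onto the space $\cF_G$ spanned by the constants and the columns of $\hat X^G$, restricted to $U$. Let $\hat\pi_i$ be the point of $\Delta$ nearest to $\hat P_g^{-1}\tilde y_i$. For $i\in G\setminus U$, or if any step is undefined, put $\hat\pi_i=\one/K$.

\subsection{Locating the pure nodes}

Put $\rho=\log(n)/d$ if $P$ is not flat, and $\rho=[\log(n)+\theta_{\max}/\bt]/d$ otherwise. We may assume that $\rho$ is below a small constant. Indeed, $\log(n)/d\to0$, and \eqref{UB-a} is trivial when $\theta_{\max}/(\bt d)$ is bounded below.

Since $\theta_i\le1$ and $\vol(\cN_k)\ge\sum_{i\in\cN_k}\theta_i^2\ge cd$, Chernoff's inequality shows that with probability $1-Ce^{-d/C}$, every group $G$ and every $k$ satisfy
\begin{equation}\label{split}
\vol(\cN_k\cap G)\ge V_c(\theta)/4,\qquad\sum_{i\in\cN_k\cap G}\theta_i^2\ge c\|\theta\|^2/4 .
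\end{equation}
We fix such a split.

First, we show that good candidates exist in each group $G$. The nodes below all layers contribute at most $cd/8\le c\|\theta\|^2/8$ to $\|\theta\|^2$. So the nodes of $\cN_k$ in the layers of $G$ contribute at least $c\|\theta\|^2/8$. It follows that some layer $\Lambda_k$, of index $j$, satisfies
\[
\sum_{i\in\cN_k\cap\Lambda_k}\theta_i^2\ge\frac c{24}\Bigl[\sum_{i\in\Lambda_k}\theta_i^2+\bigl(2^{-j}+J^{-1}\bigr)\|\theta\|^2\Bigr],
\]
because the brackets sum to at most $3\|\theta\|^2$ over all layers. Write $\tau_k=t_j$ and $u_k=\vol(\cN_k\cap\Lambda_k)$. The left side is at most $2\tau_ku_k$. The three terms on the right give, in turn,
\begin{equation}\label{layer}
|\Lambda_k|\le Cu_k/\tau_k,\qquad u_k\ge2v_0,\qquad\tau_ku_k\ge\frac d{C\log(n)} .
\end{equation}
Given the split, the sets $G$ and $\Lambda_k\cup\Lambda_l$ are nonrandom, and each has at least $v_0$ nodes. So Lemma~\ref{lem:LS} holds for all of them with probability $1-Ce^{-d/C}$. We work on this event.

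Let $\cF$ be the space of Step 1 for the list $\Lambda_k,\Lambda_1,\ldots,\Lambda_K$, and let $r_i$ be the corresponding residuals. Apply \eqref{residual} with $U=\Lambda_k$ and $S=\Lambda_k\cup\Lambda_l$, keeping only $j\in\cN_l\cap\Lambda_l$. By \eqref{layer},
\begin{equation}\label{layer-residual}
\frac1{u_k}\sum_{i\in\Lambda_k}\theta_i(r_i'Pe_l)^2\le\frac{C(|\Lambda_k|+|\Lambda_l|)}{u_ku_l}\le\frac C{\tau_ku_l}+\frac C{\tau_lu_k}.
\end{equation}
The right side is at most $C\theta_{\max}/(\bt d)$ for every $l$, and at most $C\log(n)/d$ for $l=k$.

If $P$ is flat, put $\phi(x)=1-x(k)$. If not, put $\phi(x)=\pm(1-x'Pe_k)$, where Lemma~\ref{lem:geom}(a) lets us choose the sign so that $\phi(x)=\sum_{l\ne k}|1-P_{lk}|\,x(l)$ on $\Delta$. In both cases $\phi(\pi_i)=0$ on $\cN_k$, and by \eqref{separation}, $\phi(\pi_i)\ge c_3$ elsewhere, for a constant $c_3>0$. Let $f$ be the projection of $i\mapsto\phi(\pi_i)$ onto $\cF$. Then
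\[
\sum_{i\in\Lambda_k}\theta_i\bigl(f(i)-\phi(\pi_i)\bigr)^2\le C\rho u_k .
\]
In the first case this follows from \eqref{layer-residual} for all $l$ and $\|r_i\|\le C\|Pr_i\|$. In the second it follows from \eqref{layer-residual} for $l=k$. Hence $S=\{i\in\Lambda_k:f(i)<c_3/2\}$ differs from $\cN_k\cap\Lambda_k$ by a set of volume at most $C\rho u_k$. In particular $\vol(S)\ge v_0$, so $S$ is a candidate. Its average membership satisfies
\begin{equation}\label{good}
\bar\pi(S)\equiv\frac1{\vol(S)}\sum_{i\in S}\theta_i\pi_i=e_k+O(\rho).
\end{equation}

Next, we analyze Step 2. Each space in Step 1 has dimension at most $K^2+1$, so its sets $\{f<0\}$ form a class of VC dimension at most $K^2+1$. By Sauer's lemma, there are at most $3J^{K+1}(n+1)^{K^2+1}\le n^C$ candidates. They depend only on edges inside the groups, and we now condition on those edges.

Let $\Gamma_g$ have rows $\bar\pi(S_{g1})',\ldots,\bar\pi(S_{gK})'$. For fixed candidates, $\hat P_g$ has mean $\Gamma_gP\Gamma_1'$. Each entry has variance at most $\bar p/v_0^2$ and is a sum of independent terms bounded by $1/v_0^2$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-3})$, all choices of candidates satisfy
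\begin{equation}\label{P-hat}
\|\hat P_g-\Gamma_gP\Gamma_1'\|\le C\log(n)/d\le C\rho .
\end{equation}
The candidates in \eqref{good} give $|\det\hat P_g|\ge|\det P|-C\rho$ for $g=2,3$, so the selected candidates do as well. For the selected ones, it follows that $\|\hat P_g^{-1}\|\le C$ and $|\det\Gamma_g|\,|\det\Gamma_1|\ge1-C\rho$.

All rows of $\Gamma_g$ and $\Gamma_1$ lie in $\Delta$. By Hadamard's inequality, every row $x$ of $\Gamma_1$ has $\max_kx(k)\ge\|x\|^2\ge1-C\rho$. So each row is within $C\rho$ of a vertex, and these vertices are distinct because $|\det\Gamma_1|$ is close to $1$. Thus $\Gamma_1=T+O(\rho)$ for a permutation matrix $T$. By \eqref{P-hat},
\begin{equation}\label{calibration}
\hat P_g^{-1}\Gamma_gP=(\Gamma_1')^{-1}+O(\rho)=T+O(\rho),\qquad g=2,3 .
\end{equation}
The same $T$ appears for both values of $g$, so the three groups receive consistent labels.

\subsection{Bounding the loss}

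Fix a group $G$, with $g$ and $U$ as in Step 3. Now let $r_i$ be the residual of $\pi_i$ with respect to $\cF_G$. Write $y_i=\Gamma_gP\pi_i+z_i$, and let $\tilde z$ be the projection of $z$. Then
\begin{equation}\label{decomposition}
\tilde y_i=\Gamma_gP(\pi_i-r_i)+\tilde z_i .
\end{equation}

First, consider $\tilde z$. The space $\cF_G$ has dimension at most $K+1$ and is fixed by our conditioning. If $f$ belongs to an orthonormal basis of it, then $|f(i)|\le\theta_i^{-1/2}\le\sqrt{n\bt}$. The coefficient of the $k$th coordinate of $z$ on $f$ is
\[
\frac1{\vol(S_{gk})}\sum_{i\in U}\sum_{j\in S_{gk}}f(i)W_{ij}.
\]
For a fixed candidate, this sum has variance at most $\bar p/v_0$, and its terms are bounded by $\sqrt{n\bt}/v_0$. Use Bernstein's inequality, a union bound over the candidates, and $n\bt\ge d$. With probability $1-O(n^{-3})$,
\begin{equation}\label{noise}
\sum_{i\in U}\theta_i\|\tilde z_i\|^2\le\frac{C\log(n)}d+\frac{Cn\bt\log^2(n)}{d^2}\le Cn\bt\rho^2 .
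\end{equation}

Next, consider the residuals. Let $\lambda$ be the largest eigenvalue of $\Sigma=\sum_{i\in U}\theta_ir_ir_i'$. We may assume $\lambda>0$, so its unit eigenvector $\eta$ is orthogonal to $\one$. Since $\Sigma\succeq\lambda\eta\eta'$, inequality \eqref{residual} with $S=G$ gives
\[
\lambda I\le Cn,\qquad\text{where}\quad I=\sum_{j\in G}\theta_j(\eta'P\pi_j)^2 .
\]
By \eqref{split}, the pure nodes alone give $I\ge\|P\eta\|^2V_c(\theta)/4$. Hence, for every $P$,
\begin{equation}\label{lambda-1}
\lambda\le Cn/V_c(\theta).
\end{equation}

Suppose $P$ is not flat, and apply Lemma~\ref{lem:geom}(b) to $\eta$. A residual has no larger norm than the function it comes from. So under the first alternative,
\[
I\ge\sum_{j\in U}\theta_j(\eta'Pr_j)^2=(P\eta)'\Sigma(P\eta)\ge b^2\lambda .
\]
Under the second, \eqref{separation} gives $I\ge b^2\vol(G\setminus\cN_k)$. Since $\cF_G$ contains the constants, we also have
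\[
\lambda=\sum_{i\in U}\theta_i(\eta'r_i)^2\le\sum_{i\in U}\theta_i\bigl(\eta'(\pi_i-e_k)\bigr)^2\le2\vol(G\setminus\cN_k).
\]
In both cases $I\ge b^2\lambda/2$, and therefore
\begin{equation}\label{lambda-2}
\lambda\le C\sqrt n\qquad\text{if $P$ is not flat}.
\end{equation}

Last, we combine the bounds. Projection onto $\Delta$ does not increase the distance to $T\pi_i$. So \eqref{calibration}, \eqref{decomposition} and \eqref{noise} yield
\[
\sum_{i\in U}\theta_i\|\hat\pi_i-T\pi_i\|^2\le C(\lambda+n\bt\rho^2).
\]
The nodes with $\theta_i<1/(n\bt)$ contribute at most $2d^{-1/2}$ to the loss. Let $\lambda^*$ be the largest value of $\lambda$ over the three groups. By the Cauchy--Schwarz inequality,
\[
\cL(\hat\Pi,\Pi)\le C\Bigl(\sqrt{\frac{\lambda^*}{n\bt}}+\rho+d^{-1/2}\Bigr).
\]
We have $\log(n)/d\le d^{-1/2}\le(\bt V_c(\theta))^{-1/2}$ and $\sqrt n/(n\bt)=d^{-1/2}$. Hence \eqref{lambda-1} gives \eqref{UB-a}, and together with \eqref{lambda-2} it gives \eqref{UB-b}. The total failure probability is $O(n^{-3})$, since $d\ge\log^4(n)$. \qed

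\end{document}
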